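\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Ts}{\mathbb{T}}
\newcommand{\Rs}{\mathbb{R}}
\newcommand{\Es}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}{\nonumber}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Minimax Moment-Matching Spectral Estimation in the Transportation Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider spectral estimators which correct a prior so as to match the exact output covariance of a bank of filters fed with indirect measurements. We ask by which factor the correction can increase the squared transportation (Hellinger) distance from the true spectrum, in the worst case over bounded and coercive priors and spectra of dimension $m$. For the transportation estimator this factor is $1+2/\sqrt3$ if $m=1$ and $4$ if $m\geq2$. For the Itakura-Saito estimator it is infinite. We prove that no estimator matching the covariance has a factor smaller than $2$, and we construct one with factor $2$ through a finite-dimensional convex problem. If the weight in the distance is only known to lie between $I$ and $\kappa I$, the optimal factor is exactly $1+\kappa$.
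\end{abstract}

\section{Introduction}
THREE-like spectral estimators \cite{BGL,GL,FPR,FMP,ZBeta} take a prior spectral density and the output covariance of a bank of filters. They return the spectral density which is consistent with that covariance and is nearest to the prior in a chosen divergence. {\em Zorzi} \cite{Zorzi} proved that optimal transport between Gaussian stationary processes gives a weighted version of the multivariate {\em Hellinger} distance of \cite{FPR}, and used it to build such an estimator for indirect measurements. In his simulations the prior is a perturbation of the true spectrum, and the transportation estimator is more accurate than the {\em Itakura-Saito} estimator of \cite{FMP}. The explanation suggested there is that only the former adapts to the sensors.

This leaves open how accurate the transportation estimator is guaranteed to be, whether another estimator can have a better guarantee, and how much the knowledge of the sensors is worth. We answer these questions in the worst-case sense, assuming that the output covariance is exact and that all spectra are bounded and coercive. Our figure of merit is the {\em amplification factor}, i.e. the supremum, over priors and true spectra, of the squared transportation error of the estimate divided by that of the prior. For every bank of filters and sensor network of the type considered in \cite{Zorzi}, and processes of dimension $m$, we obtain the following values.
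\begin{center}
\begin{tabular}{lcc}
\hline
Estimator & $m=1$ & $m\geq2$\\
\hline
Itakura-Saito \cite{FMP} & $\infty$ & $\infty$\\
Transportation \cite{Zorzi,FPR} & $1+2/\sqrt3$ & $4$\\
Best moment-matching estimator & $2$ & $2$\\
\hline
\end{tabular}
\end{center}
The last row is our main result. It consists of a lower bound and of an explicit estimator attaining it, which can be taken rational when the prior is rational. Hence, minimizing the transportation distance from the prior is not the best way to control the transportation distance from the truth. The restriction to moment-matching estimators is essential, since returning the prior trivially has factor $1$.

We prove the main result in a more general form. If the weight of the distance is only known to lie between $I$ and $\kappa I$, the optimal factor is $1+\kappa$. This is the exact price of not knowing the sensors. We also show that, for a known weight and a fixed prior whose error is at most $r\to0$, both the transportation estimator and ours attain the minimax squared error up to $O(r^5)$.

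The closest earlier work on worst-case errors is due to {\em Karlsson} and {\em Georgiou} \cite{KG}. They bound the diameter of the set of scalar spectra with given moments in weakly continuous metrics, without a prior. They also point out that this set contains mutually singular spectra, a phenomenon which drives our lower bound. Projections in Bregman divergences satisfy a Pythagorean relation \cite{Csiszar}, so they never increase the error measured in the same divergence. Projections in Wasserstein and Bures distances are studied in \cite{AM,AT}, with regard to nonexpansiveness under a density bound and to closed-form solutions, respectively. The approach of \cite{Zorzi} has recently been extended to cepstral constraints \cite{ZZ}. As far as we know, the only guarantee of the present kind that was available is the factor $4$ given by the triangle inequality. A factor $2$ also appears in the perception-distortion tradeoff \cite{BM}. There it is achieved by sampling from a known posterior law, whereas here only finitely many moments are known.

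The paper is organized as follows. Section \ref{sec_lower} states the problem and proves the lower bound. In Section \ref{sec_opt} we construct the minimax estimator. Section \ref{sec_known} analyzes the transportation and Itakura-Saito estimators, and Section \ref{sec_ex} works out an example in closed form. Section \ref{sec_concl} contains the conclusions.

We use the following notation. $\Ts$ is the unit circle, $\int$ is the integral on $\Ts$ for the normalized Lebesgue measure, and $|\Ac|$ and $1_\Ac$ are the measure and the indicator of a set $\Ac$. Since the processes are real, functions on $\Ts$ satisfy $X(e^{-j\vartheta})=\overline{X(e^{j\vartheta})}$ and subsets of $\Ts$ are symmetric; we specify both on $[0,\pi]$ only. For matrix functions, $\ip{X}{Y}=\mathrm{Re}\,\tr\int X^*Y$, $\|X\|^2=\ip{X}{X}$ and $\|X\|_\Omega^2=\ip{X}{\Omega X}$, while $\|X\|_\infty$ is the essential supremum of the spectral norm. For continuous $X$, $X>0$ means that $X$ is positive definite at every point. $\Sc_m^+$ is the set of bounded and coercive $m\times m$ spectral densities. A factor of $\Phi$ is an $m\times k$ function $W_\Phi$ with $W_\Phi W_\Phi^*=\Phi$.

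\section{A lower bound for moment-matching estimators}\label{sec_lower}
For $\Phi,\Psi,\Omega\in\Sc_m^+$, the weighted transportation distance is given by $d_\Omega(\Phi,\Psi)^2=\int b_\Omega(\Phi,\Psi)$, where
\begin{equation}\label{def_b}
b_\Omega(\Phi,\Psi)=\tr\big[\Omega\Phi+\Omega\Psi-2(\Psi^{1/2}\Omega\Phi\Omega\Psi^{1/2})^{1/2}\big].
\end{equation}
We omit the subscript when $\Omega=I$. By \cite[Sec.~II]{Zorzi}, $d_\Omega$ is a metric and
\begin{equation}\label{factors}
d_\Omega(\Phi,\Psi)\leq\|W_\Phi-W_\Psi\|_\Omega
\end{equation}
for all factors of equal size, with equality for suitable square factors. Rectangular factors are allowed because $W_\Phi W_\Psi^*$ is always an admissible cross spectrum in the transport problem. Since (\ref{def_b}) is continuous on positive semidefinite matrices, $d_\Omega(\Phi,\Psi)$ is continuous under bounded almost everywhere convergence of $\Phi,\Psi,\Omega$.

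We adopt the measurement model of \cite[Sec.~III]{Zorzi}. The process of interest $\bm\xi$ has spectral density $\Phi\in\Sc_m^+$. We observe $\mathbf y=H^{-1}\bm\xi$, where $H$ is a real rational transfer matrix, stable with stable inverse. The observations feed $G(z)=(zI-A)^{-1}B$, where $A\in\Rs^{n\times n}$ is stable, $B\in\Rs^{n\times m}$ has full column rank, $n>m$, and $(A,B)$ is reachable. Throughout, $G$ and $H$ are fixed but otherwise arbitrary. The output covariance is
\begin{equation*}
\Gamma(\Phi)=\int F\Phi F^*,\qquad F=GH^{-1}.
\end{equation*}
Consider the finite-dimensional space of smooth functions
\begin{equation*}
\Mc=\{F^*\Lambda F \hbox{ s.t. } \Lambda=\Lambda^\top\in\Rs^{n\times n}\}.
\end{equation*}
Then $\Gamma(\Phi)=\Gamma(\Phi')$ if and only if $\ip{Q}{\Phi-\Phi'}=0$ for all $Q\in\Mc$.

A {\em moment-matching estimator} is any map $\Ec$ which associates to a prior $\Psi\in\Sc_m^+$ and to $\Sigma\in\Gamma(\Sc_m^+)$ an estimate $\hat\Phi\in\Sc_m^+$ with $\Gamma(\hat\Phi)=\Sigma$. No regularity of $\Ec$ is required. For $\kappa\geq1$, let $\Wc_\kappa$ be the set of rational weights with $I\leq\Omega\leq\kappa I$. The worst-case error when the prior is within $r>0$ of the truth is
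\begin{align*}
R_\kappa(\Ec;\Psi,r)=&\sup_{\Phi\in\Sc_m^+,\;\Omega\in\Wc_\kappa} d_\Omega\big(\Ec(\Psi,\Gamma(\Phi)),\Phi\big)^2\\
&\hbox{ s.t. } d_\Omega(\Psi,\Phi)\leq r,
\end{align*}
and the amplification factor is
\begin{equation*}
\rho_\kappa(\Ec)=\sup_{\Psi\in\Sc_m^+,\;r>0}R_\kappa(\Ec;\Psi,r)/r^2 .
\end{equation*}

The case $\kappa=1$ is the setting of \cite{Zorzi}: the distance $d$ between spectra of $\bm\xi$ is the distance with weight $H^*H$ between the corresponding spectra of $\mathbf y$. The case $\kappa>1$ describes an estimator of the spectrum of $\mathbf y$ which is designed for $H$, while the actual variables of interest are $H_1\mathbf y$. The relevant weight is then $\Omega=(H_1H^{-1})^*H_1H^{-1}$. After an immaterial scaling, $\kappa$ is a bound on the squared condition number of $H_1H^{-1}$ over $\Ts$.

The lower bound is expressed in terms of
\begin{equation}\label{def_sigma}
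\sigma=\sigma(\Psi)=\min\{\|Q\Psi^{1/2}\| \hbox{ s.t. } Q\in\Mc,\ \|Q\|_\infty=1\},
\end{equation}
which is positive. We will use {\em Lyapunov}'s convexity theorem: the range of a nonatomic measure with values in a finite-dimensional real space is convex \cite[Th.~5.5]{Rudin}.

\begin{theorem}\label{th_lower}
For every moment-matching estimator $\Ec$, every $\Psi\in\Sc_m^+$, $\kappa\geq1$ and $r>0$,
\begin{equation}\label{lower}
R_\kappa(\Ec;\Psi,r)\geq r^2+\kappa\big(\sqrt{r^2+\sigma^2}-\sigma\big)^2 .
\end{equation}
In particular, $\rho_\kappa(\Ec)\geq1+\kappa$.
\end{theorem}
\begin{IEEEproof}
We first add a narrow-band component to the prior, which forces the estimate to move. Then we relocate that component without changing the data.

Let $Q_0$ attain the minimum in (\ref{def_sigma}). Changing its sign if necessary, we may assume that at some frequency $Q_0$ has eigenvalue $-1$, with unit eigenvector $v$. Fix $\varepsilon\in(0,1)$ and $r_0\in(0,r)$. Let $\Ac\subset(0,\pi)$ be an open interval on which $v^*Q_0v\leq-(1-\varepsilon)$, and set
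\begin{equation*}
P=r_0^2|\Ac|^{-1}vv^*1_\Ac,\qquad \hat\Phi=\Ec(\Psi,\Gamma(\Psi+P)).
\end{equation*}
Choose square factors such that $X=W_{\hat\Phi}-W_\Psi$ has norm $d(\hat\Phi,\Psi)$. Moment matching gives
\begin{align*}
(1-\varepsilon)r_0^2&\leq-\ip{Q_0}{P}=-\ip{Q_0}{\hat\Phi-\Psi}\\
&=-\ip{X}{Q_0X}-2\ip{X}{Q_0W_\Psi}\leq\|X\|^2+2\sigma\|X\|.
\end{align*}
Therefore
\begin{equation}\label{moved}
d(\hat\Phi,\Psi)\geq\sqrt{(1-\varepsilon)r_0^2+\sigma^2}-\sigma .
\end{equation}

Apply Lyapunov's theorem to $\Bc\mapsto(|\Bc|,\Gamma(P1_\Bc))$, with $\Bc\subseteq\Ac$. For each integer $k\geq1$ we obtain $\Ac_k\subseteq\Ac$ with $|\Ac_k|=|\Ac|/k$ and $\Gamma(P1_{\Ac_k})=\Gamma(P)/k$. The spectra
\begin{equation*}
\Phi_k=\Psi+kP1_{\Ac_k}\in\Sc_m^+
\end{equation*}
all have output covariance $\Gamma(\Psi+P)$, so they all lead to the estimate $\hat\Phi$. Let $\Omega_k$ be equal to $I$ on $\Ac_k$ and to $\kappa I$ elsewhere. Using the factors $[\,W_\Psi\;\;0\,]$ and $[\,W_\Psi\;\;(\Phi_k-\Psi)^{1/2}\,]$ in (\ref{factors}), we get $d_{\Omega_k}(\Psi,\Phi_k)\leq r_0$. Moreover,
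\begin{equation*}
d_{\Omega_k}(\hat\Phi,\Phi_k)^2=\int_{\Ac_k}b(\hat\Phi,\Phi_k)+\kappa\int_{\Ts\setminus\Ac_k}b(\hat\Phi,\Psi).
\end{equation*}
As $k\to\infty$, the second term tends to $\kappa\,d(\hat\Phi,\Psi)^2$. Since $\Psi$ and $\hat\Phi$ are bounded, on $\Ac_k$ we have
\begin{equation*}
b(\hat\Phi,\Phi_k)\geq\Big(\sqrt{\tr\Phi_k}-\sqrt{\tr\hat\Phi}\Big)^2=kr_0^2/|\Ac|+O(\sqrt k).
\end{equation*}
Thus the lower limit of the first term is at least $r_0^2$.

For fixed $k$, the Fej\'er means of $\Omega_k$ belong to $\Wc_\kappa$ and converge to $\Omega_k$ almost everywhere. Since $r_0<r$, continuity yields $R_\kappa(\Ec;\Psi,r)\geq d_{\Omega_k}(\hat\Phi,\Phi_k)^2$. Hence
\begin{equation*}
R_\kappa(\Ec;\Psi,r)\geq r_0^2+\kappa\,d(\hat\Phi,\Psi)^2 .
\end{equation*}
Inserting (\ref{moved}) and letting $\varepsilon\to0$, $r_0\to r$ gives (\ref{lower}). The last claim follows by letting $r\to\infty$.
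\end{IEEEproof}

{\em Example}. In the covariance extension problem, $H=I$ and $G(z)=[\,z^{-l}I\;\ldots\;z^{-1}I\,]^\top$. Take in (\ref{def_sigma}) the function $Q$ whose only nonzero entry is $[Q]_{11}=(2l-1)^{-1}\sum_{|i|<l}e^{ji\vartheta}$. This gives $\sigma^2\leq\|\Psi\|_\infty/(2l-1)$. Accordingly, for every fixed prior and every fixed $r$, however small, the right hand side of (\ref{lower}) tends to $(1+\kappa)r^2$ as $l\to\infty$.

\section{A minimax estimator}\label{sec_opt}
The transportation estimator $\Ec_{\rm T}$ minimizes $d(\cdot,\Psi)$ under the moment constraint. By \cite[Sec.~III]{Zorzi}, the minimizer exists, is unique, and has the form
\begin{equation}\label{form_T}
\hat\Phi=T^{-1}\Psi T^{-1},\qquad T=I+Q>0,\quad Q\in\Mc .
\end{equation}
In other words, the prior process is passed through the filter $T^{-1}$, whose gain can be arbitrarily large. We will keep the gain below $1+\kappa$ and supply the missing power by independent noise. The next lemma covers both constructions.

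\begin{lemma}\label{lem}
Let $\hat\Phi=T^{-1}\Psi T^{-1}+N$, with $\Psi\in\Sc_m^+$, $T$ as in (\ref{form_T}) and $N\geq0$ bounded. Let $\Phi\in\Sc_m^+$ satisfy $\Gamma(\Phi)=\Gamma(\hat\Phi)$. Given factors $W_\Phi,W_\Psi$ of equal size, define $V=T^{-1}W_\Psi$ and
\begin{equation*}
E=W_\Phi-W_\Psi,\qquad U=QV,\qquad D=W_\Phi-V .
\end{equation*}
Then $D=E+U$ and, for every $\Omega\in\Sc_m^+$,
\begin{align}
\ip{Q}{N}&=\ip{D}{QD}+2\ip{D}{U},\label{id1}\\
\|E\|^2&=\|U\|^2+\ip{D}{TD}-\ip{Q}{N},\label{id2}\\
d_\Omega(\hat\Phi,\Phi)^2&\leq\|D\|_\Omega^2+\ip{\Omega}{N}.\label{id3}
\end{align}
If $N=0$, then $\hat\Phi=\Ec_{\rm T}(\Psi,\Gamma(\Phi))$.
\end{lemma}
\begin{IEEEproof}
We have $W_\Psi=V+U$, so $D=E+U$. Substituting $\Phi=(V+D)(V+D)^*$ in $\ip{Q}{\Phi-\hat\Phi}=0$ gives (\ref{id1}). Expanding $\|D-U\|^2$ and using (\ref{id1}) gives (\ref{id2}). Inequality (\ref{id3}) is (\ref{factors}) for the factors $[\,V\;\;N^{1/2}\,]$ and $[\,W_\Phi\;\;0\,]$. Finally, let $N=0$ and choose the factors so that $\|E\|=d(\Psi,\Phi)$. By (\ref{id2}), $d(\Psi,\Phi)\geq\|U\|\geq d(\Psi,\hat\Phi)$. This holds for every feasible $\Phi$, so $\hat\Phi$ is the minimizer.
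\end{IEEEproof}

Fix $\kappa\geq1$. For each prior choose $c\in\Sc_1^+$ such that $cI\leq\Psi$, for instance a small positive constant. For $Q\in\Mc$ define
\begin{equation*}
T=I+Q,\qquad S=\kappa I+(\kappa+1)Q,
\end{equation*}
and let $\Lc_\kappa=\{Q\in\Mc \hbox{ s.t. } S>0\}$. This set is open, convex and contains $0$. The matrices $Q,T,S$ commute, and on the closure of $\Lc_\kappa$ we have $T=(I+S)/(\kappa+1)\geq I/(\kappa+1)$. We propose the estimate
\begin{equation}\label{form_new}
\hat\Phi_Q=T^{-1}\big(\Psi+c\,QS^{-1}Q\big)T^{-1},\qquad Q\in\Lc_\kappa .
\end{equation}
It belongs to $\Sc_m^+$, and it is rational if $\Psi$ and $c$ are. To determine $Q=F^*\Lambda F$, consider
\begin{equation*}
J(Q)=\tr\int\big[(\Psi-cI)T^{-1}+c\,g(Q)\big]+\tr(\Lambda\Sigma),
\end{equation*}
where, for $q>-\kappa/(\kappa+1)$,
\begin{equation*}
g(q)=(\kappa-1)\log(1+q)-\frac{\kappa^2}{\kappa+1}\log\big(\kappa+(\kappa+1)q\big).
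\end{equation*}
If $\Sigma=\Gamma(\Phi_0)$, then $\tr(\Lambda\Sigma)=\ip{Q}{\Phi_0}$. Thus $J$ depends on $\Lambda$ only through $Q$.

\begin{theorem}\label{th_exist}
Let $\Psi\in\Sc_m^+$ and $\Sigma\in\Gamma(\Sc_m^+)$. Then $J$ is strictly convex and has a unique minimum point in $\Lc_\kappa$. This point is the only $Q\in\Lc_\kappa$ such that $\Gamma(\hat\Phi_Q)=\Sigma$.
\end{theorem}
\begin{IEEEproof}
Let $\Sigma=\Gamma(\Phi_0)$ with $\Phi_0\in\Sc_m^+$. Writing $s=\kappa+(\kappa+1)q$, we have
\begin{equation}\label{gprime}
-g'(q)=\frac{\kappa^2}{s}-\frac{\kappa-1}{1+q}=\frac{\kappa+q}{1+q}\cdot\frac1s=\frac{1+q^2/s}{(1+q)^2}.
\end{equation}
The product form shows that $-g'$ is positive and strictly decreasing. Hence $g$ is decreasing and strictly convex, and $X\mapsto\tr g(X)$ is strictly convex on Hermitian matrices \cite[Th.~2.10]{Carlen}. The first term of $J$ is convex, because $\Psi-cI\geq0$ and inversion is matrix convex. So $J$ is strictly convex. By the last expression in (\ref{gprime}), its first variation is
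\begin{align}
\delta J(Q;\delta Q)&=\ip{\delta Q}{\Phi_0-T^{-1}(\Psi-cI)T^{-1}+c\,g'(Q)}\nn\\
&=\ip{\delta Q}{\Phi_0-\hat\Phi_Q}.\label{variation}
\end{align}
Thus $Q$ is stationary if and only if $\Gamma(\hat\Phi_Q)=\Sigma$. It remains to show that the minimum is attained in $\Lc_\kappa$. We follow the scheme used for rational covariance extension in \cite{BGuL}.

Extend $J$ to the closure of $\Lc_\kappa$ by setting $g=+\infty$ at the endpoint of its domain. The extension is convex, and it is lower semicontinuous by Fatou's lemma. Since $T>0$, $\Phi_0$ is coercive and all norms on $\Mc$ are equivalent, there are $\alpha,C>0$ such that
\begin{equation*}
\ip{Q}{\Phi_0}=\ip{T}{\Phi_0}-\tr\int\Phi_0\geq\alpha\|Q\|_\infty-C .
\end{equation*}
Moreover, $\tr g(Q)\geq m\,g(\|Q\|_\infty)$, and this bound decreases only logarithmically. Hence $J(Q)\to\infty$ as $\|Q\|_\infty\to\infty$, and $J$ has a minimum point $Q^\circ$ in the closure of $\Lc_\kappa$.

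For $0\leq t\leq1$ let $S_t=\kappa I+(\kappa+1)tQ^\circ=(1-t)\kappa I+tS_1$. The convex function $t\mapsto J(tQ^\circ)$ is minimal at $t=1$, so its derivative on $(0,1)$ is nonpositive. On the other hand, $-(\kappa+1)tQ^\circ S_t^{-1}=\kappa S_t^{-1}-I$, and $T^{-1}$ is uniformly bounded. Thus (\ref{variation}) and the first expression in (\ref{gprime}) give, as $t\uparrow1$,
\begin{equation}\label{blow}
\frac{\mathrm d}{\mathrm dt}J(tQ^\circ)=\frac{\kappa^3}{(\kappa+1)t}\int c\,\tr S_t^{-1}+O(1).
\end{equation}
Suppose that $S_1(e^{j\vartheta_0})v=0$ for a unit vector $v$. If $C'$ is a Lipschitz constant of $S_1$, then
\begin{equation*}
\tr S_t^{-1}\geq\frac1{v^*S_tv}\geq\frac{1}{(1-t)\kappa+C'|\vartheta-\vartheta_0|}.
\end{equation*}
Since $c$ is coercive, (\ref{blow}) tends to $+\infty$, a contradiction. Therefore $Q^\circ\in\Lc_\kappa$.
\end{IEEEproof}

We denote by $\Ec_\kappa$ the moment-matching estimator defined by Theorem \ref{th_exist}. It uses $\kappa$, but neither $\Omega$ nor the accuracy $r$ of the prior.

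\begin{theorem}\label{th_upper}
Let $\Phi,\Psi\in\Sc_m^+$ and $\hat\Phi=\Ec_\kappa(\Psi,\Gamma(\Phi))$. For every weight with $I\leq\Omega\leq\kappa I$,
\begin{equation*}
d_\Omega(\hat\Phi,\Phi)^2\leq(1+\kappa)\,d_\Omega(\Psi,\Phi)^2 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{lem} with $N=c\,Q^2T^{-2}S^{-1}$ and arbitrary factors. Since $cI\leq\Psi$,
\begin{equation*}
\ip{S}{N}=\tr\int c\,Q^2T^{-2}\leq\tr\int QT^{-1}\Psi T^{-1}Q=\|U\|^2 .
\end{equation*}
Multiply (\ref{id1}) by $\kappa+1$, substitute $(\kappa+1)Q=S-\kappa I$, and use $\ip{D}{SD}\geq0$. This bounds the power of the noise:
\begin{align*}
\kappa\tr\int N&\leq\|U\|^2+\kappa\|D\|^2-2(\kappa+1)\ip{D}{U}\\
&=\kappa\|E\|^2-2\ip{E}{U}-(\kappa+1)\|U\|^2 .
\end{align*}
Let $\Delta=\Omega-I$, so that $0\leq\Delta\leq(\kappa-1)I$. Since $\ip{\Omega}{N}\leq\kappa\tr\int N$, we obtain
\begin{align}
&\|D\|_\Omega^2+\ip{\Omega}{N}\nn\\
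&\quad\leq\|E+U\|_\Omega^2+\kappa\|E\|^2-2\ip{E}{U}-(\kappa+1)\|U\|^2\nn\\
&\quad=(1+\kappa)\|E\|_\Omega^2-\kappa\|E-U/\kappa\|_\Delta^2\nn\\
&\qquad\quad+(1+1/\kappa)\|U\|_\Delta^2-\kappa\|U\|^2\nn\\
&\quad\leq(1+\kappa)\|E\|_\Omega^2-\|U\|^2/\kappa .\label{key}
\end{align}
Choose the factors so that $\|E\|_\Omega=d_\Omega(\Psi,\Phi)$ and apply (\ref{id3}).
\end{IEEEproof}

Theorems \ref{th_lower} and \ref{th_upper} together give the main result.

\begin{corollary}\label{cor_main}
For every $\kappa\geq1$, the minimum of $\rho_\kappa$ over all moment-matching estimators is $1+\kappa$, and it is attained by $\Ec_\kappa$.
\end{corollary}

Consider in particular a moment-matching rule which estimates the spectrum of $\mathbf y$ from a prior for $\mathbf y$ without using the sensor model, as the Itakura-Saito estimator does. By the corollary with $H=I$, its worst-case factor over sensors with squared condition number at most $\kappa$ is at least $1+\kappa$. When the sensors are known, the factor $2$ is achieved whatever their condition number. This supports, in the worst-case sense, the explanation proposed in \cite{Zorzi}.

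\begin{remark}\label{rem_KL}
For $m=1$, $\kappa=1$ and $c=\Psi$, formula (\ref{form_new}) reduces to $\Psi/(1+2Q)$. This is the {\em Kullback-Leibler} estimator of {\em Georgiou} and {\em Lindquist} \cite{GL}, written for spectra whose total power need not be fixed. Hence $\Ec_1$ is an extension of that estimator to matrix-valued priors.
\end{remark}

\begin{remark}
Suppose that the estimator receives an inexact covariance $\hat\Sigma\in\Gamma(\Sc_m^+)$. Let $\eta$ be the infimum of $d_\Omega(\Phi,\Phi')$ over $\Phi'\in\Sc_m^+$ with $\Gamma(\Phi')=\hat\Sigma$. Theorem \ref{th_upper} applied to $\Phi'$ and the triangle inequality give
\begin{equation*}
d_\Omega(\hat\Phi,\Phi)\leq\sqrt{1+\kappa}\;d_\Omega(\Psi,\Phi)+(1+\sqrt{1+\kappa})\,\eta .
\end{equation*}
\end{remark}

\begin{remark}
The bound does not rely on Gaussianity. Let $\bm\xi$ and $\mathbf p$ be zero-mean jointly stationary processes with spectra $\Phi,\Psi\in\Sc_m^+$. Let $\hat{\bm\xi}$ be the output of the noncausal filter $T^{-1}$ driven by $\mathbf p$, plus an independent zero-mean noise with spectrum $N$. Then $\hat{\bm\xi}$ has spectrum $\hat\Phi$. Take as $W_\Phi$ and $W_\Psi$ the two block rows of a factor of the joint spectrum of $(\bm\xi,\mathbf p)$. For $\kappa=1$, (\ref{key}) gives $\Es[|\hat{\bm\xi}_t-\bm\xi_t|^2]\leq2\,\Es[|\mathbf p_t-\bm\xi_t|^2]$. The same filter and noise work for every joint law consistent with $\Psi$ and $\Sigma$.
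\end{remark}

\section{The transportation and Itakura-Saito estimators}\label{sec_known}
In this section the sensors are known, i.e. $\kappa=1$.

\begin{theorem}\label{th_T}
We have $\rho_1(\Ec_{\rm T})=4$ if $m\geq2$, and $\rho_1(\Ec_{\rm T})=1+2/\sqrt3$ if $m=1$.
\end{theorem}
\begin{IEEEproof}
For the lower bounds we choose $\hat\Phi,\Phi\in\Sc_m^+$ with equal moments and $T$ as in (\ref{form_T}), and we set $\Psi=T\hat\Phi T$. By Lemma \ref{lem}, $\hat\Phi$ is then the transportation estimate of $\Phi$.

{\em Case $m\geq2$.} Since $d(\hat\Phi,\Psi)\leq d(\Phi,\Psi)$, the triangle inequality gives $\rho_1(\Ec_{\rm T})\leq4$.

Conversely, choose $w\in\Rs^n$ such that $f=F^*w$ has $\|f\|_\infty=1$. Fix $\varepsilon\in(0,1)$ and an open interval $\Ac\subset(0,\pi)$ on which $|f|^2\geq1-\varepsilon$. On $\Ac$, let $v=f/|f|$ and let $u$ be a measurable unit vector orthogonal to $v$. Put $T=I-(1-\varepsilon)ff^*$, so that $T-I\in\Mc$ and $T\geq\varepsilon I$. On $\Ac$ we have $Tu=u$ and $Tv=\tau v$, where $0<\tau\leq\min\{1,2\varepsilon\}$. By Lyapunov's theorem there is a measurable $s:\Ac\to\{-1,1\}$ such that $\Gamma(s(uv^*+vu^*)1_\Ac)=0$. Hence, for $\eta>0$, the spectra
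\begin{align*}
\hat\Phi&=(u+sv)(u+sv)^*1_\Ac+\eta I,\\
\Phi&=(u-sv)(u-sv)^*1_\Ac+\eta I
\end{align*}
have equal moments. As $\eta\to0$, $\Psi$ tends to $(u+\tau sv)(u+\tau sv)^*1_\Ac$. Using $b(xx^*,yy^*)=|x|^2+|y|^2-2|x^*y|$, we find
\begin{align*}
d(\hat\Phi,\Phi)^2&\to4|\Ac|,\\
d(\Psi,\Phi)^2&\to\int_\Ac(1+\tau)^2\leq(1+2\varepsilon)^2|\Ac| .
\end{align*}
Letting $\varepsilon\to0$ proves the claim.

{\em Case $m=1$, upper bound.} Set $\lambda=2/\sqrt3$, $\gamma=1+\lambda$ and $p_0=\lambda/(2\gamma)=2-\sqrt3$. Notice that $\gamma p_0^2=\lambda-1$. For $a,p\geq0$ define
\begin{align*}
\varphi(a,p)&=\gamma(a-p)^2+\lambda(p-1)(a^2-1)-(a-1)^2\\
&=\lambda p\,a^2-2(\gamma p-1)a+\gamma(p-p_0)^2 .
\end{align*}
We claim that $\varphi\geq0$. If $\gamma p\leq1$, each term of the second line is nonnegative. If $\gamma p>1$, the discriminant with respect to $a$ is nonpositive, because $\lambda>1$ and
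\begin{equation*}
\lambda\gamma p(p-p_0)^2-(\gamma p-1)^2=(p-1)^2(\lambda\gamma p-1).
\end{equation*}
Now let $\hat\Phi=\Psi/T^2$ be the estimate (\ref{form_T}) of $\Phi$. Take $a=(\Phi/\hat\Phi)^{1/2}$ and $p=T$, multiply $\varphi$ by $\hat\Phi$ and integrate:
\begin{equation*}
\gamma\,d(\Psi,\Phi)^2+\lambda\ip{Q}{\Phi-\hat\Phi}-d(\hat\Phi,\Phi)^2\geq0 .
\end{equation*}
The middle term vanishes, so $\rho_1(\Ec_{\rm T})\leq\gamma$.

{\em Case $m=1$, lower bound.} By reachability, the entries of $\det(zI-A)G(z)$ form a basis of the real polynomials of degree less than $n$. Hence $\Mc$ consists of the cosine polynomials of degree less than $n$ divided by $\omega=|\det(e^{j\vartheta}I-A)H(e^{j\vartheta})|^2$. In particular, the evaluations at any $n$ distinct points of $[0,\pi]$ form a basis of the dual space of $\Mc$.

Recall that $n\geq2$. Let $q\in\Mc$ be the positive multiple of $\cos((n-1)\vartheta)/\omega$ whose minimum is $-1$, and let $\vartheta_1,\ldots,\vartheta_{n-1}$ be its zeros in $[0,\pi]$. Choose $\vartheta_0,\vartheta_n\in[0,\pi]$ with $q(\vartheta_0)=-1$ and $q(\vartheta_n)=p_0-1$. These $n+1$ points are distinct, so there are real numbers $\beta_i$ such that
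\begin{equation*}
Q(\vartheta_n)=\sum_{i=0}^{n-1}\beta_iQ(\vartheta_i)\quad\hbox{for all } Q\in\Mc .
\end{equation*}
Taking $Q=q$ shows that $\beta_0=1-p_0$.

Let $\chi_i$ be the indicator of the $\varepsilon$-neighborhood of $\vartheta_i$ in $[0,\pi]$, normalized so that $\int\chi_i=1$. As $\varepsilon\to0$, the functional $\ip{\cdot}{\chi_i}$ on $\Mc$ tends to the evaluation at $\vartheta_i$. Thus, for small $\varepsilon$, the supports are disjoint and $\Gamma(\chi_n)=\sum_{i=0}^{n-1}\beta_i^\varepsilon\,\Gamma(\chi_i)$, with $\beta_i^\varepsilon\to\beta_i$. For $L>\max_i|\beta_i|$, small $\varepsilon$ and $\eta\in(0,1)$, define $T=1+(1-\eta)q$ and
\begin{align*}
\hat\Phi&=\chi_n+L\sum_{i=1}^{n-1}\chi_i+\eta,\\
\Phi&=\beta_0^\varepsilon\chi_0+\sum_{i=1}^{n-1}(L+\beta_i^\varepsilon)\chi_i+\eta .
\end{align*}
These spectra belong to $\Sc_1^+$ and have equal moments. Letting first $\eta\to0$ and then $\varepsilon\to0$, we obtain
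\begin{equation*}
d(\hat\Phi,\Phi)^2\to1+\beta_0+e_L,\qquad d(\Psi,\Phi)^2\to p_0^2+\beta_0+e_L,
\end{equation*}
where $e_L=\sum_{i=1}^{n-1}(\sqrt{L+\beta_i}-\sqrt L)^2$ tends to zero as $L\to\infty$. Therefore
\begin{equation*}
\rho_1(\Ec_{\rm T})\geq\frac{2-p_0}{1-p_0+p_0^2}=\frac{\sqrt3}{6-3\sqrt3}=1+\frac2{\sqrt3},
\end{equation*}
which completes the proof.
\end{IEEEproof}

In view of Remark \ref{rem_KL}, for $m=1$ the Kullback-Leibler estimator has a smaller amplification factor than the transportation estimator, although the error is measured in the transportation distance. The next result shows that little can be gained over $\Ec_{\rm T}$ when the prior is very accurate, and that $\Ec_1$ is equally good in that regime.

\begin{proposition}\label{prop_local}
Fix $\Psi\in\Sc_m^+$ and $c$. For both $\Ec=\Ec_{\rm T}$ and $\Ec=\Ec_1$,
\begin{equation*}
R_1(\Ec;\Psi,r)=r^2+\frac{r^4}{4\sigma^2}+O(r^5)\quad\hbox{as } r\to0 .
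\end{equation*}
The infimum of $R_1(\Ec;\Psi,r)$ over all moment-matching estimators has the same expansion.
\end{proposition}
\begin{IEEEproof}
The lower bounds follow by expanding (\ref{lower}). For the upper bound, let $d(\Psi,\Phi)\leq r$, apply Lemma \ref{lem} with $\|E\|\leq r$, and put $\delta=\|Q\|_\infty$. The constants below do not depend on $\Phi$. We have $\|U\|\leq\sqrt2\,r$, by (\ref{id2}) for $\Ec_{\rm T}$ and by (\ref{key}) for $\Ec_1$. Since $QW_\Psi=TU$, definition (\ref{def_sigma}) gives
\begin{equation*}
\sigma\delta\leq(1+\delta)\|U\| .
\end{equation*}
It follows that $\delta=O(r)$, $\|U\|^2\geq\sigma^2\delta^2-O(\delta^3)$ and $\|N\|_\infty=O(\delta^2)$. By (\ref{id2}), $(1-\delta)\|D\|^2\leq r^2-\sigma^2\delta^2+O(\delta^3)$, and hence
\begin{equation*}
\|D\|^2\leq r^2+r^2\delta-\sigma^2\delta^2+O(r\delta^2).
\end{equation*}
The spectra $VV^*$ and $\hat\Phi=VV^*+N$ are uniformly coercive, so their Hermitian square roots differ by $O(\delta^2)$. Thus $d(\hat\Phi,\Phi)\leq\|D\|+O(\delta^2)$. Since $\|D\|=O(r)$, there is a constant $C$ such that, for small $r$,
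\begin{equation*}
d(\hat\Phi,\Phi)^2\leq r^2+r^2\delta-(\sigma^2-Cr)\delta^2\leq r^2+\frac{r^4}{4(\sigma^2-Cr)},
\end{equation*}
as required.
\end{IEEEproof}

We turn to the estimator $\Ec_{\rm IS}$, which minimizes
\begin{equation*}
d_{\rm IS}(\Phi\|\Psi)=\int\big[\tr(\Phi\Psi^{-1})-\log\det(\Phi\Psi^{-1})-m\big]
\end{equation*}
under the moment constraint. The suprema defining $R_1$ and $\rho_1$ are now restricted to the data for which a minimizer exists.

\begin{proposition}\label{prop_IS}
For every $K>0$ there is a prior $\Psi\in\Sc_m^+$ such that $R_1(\Ec_{\rm IS};\Psi,r)\geq Kr^2$ for all sufficiently small $r$. In particular, $\rho_1(\Ec_{\rm IS})=\infty$.
\end{proposition}
\begin{IEEEproof}
Since $F$ has full column rank on $\Ts$, we have $\alpha_1I\leq F^*F\leq\alpha_2I$ with $\alpha_1>0$. Take $L>1$ and a set with $|\Ac|=L^{-2}$. Let $\psi=L$ on $\Ac$ and $\psi=1$ elsewhere, and let $\Psi=\psi I$. For $0<\varepsilon\leq1/(2\alpha_2L)$ define $\hat\Phi=(\Psi^{-1}-\varepsilon F^*F)^{-1}$. Then
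\begin{equation}\label{IS_bounds}
\varepsilon\alpha_1\psi^2I\leq\hat\Phi-\Psi\leq2\varepsilon\alpha_2\psi^2I\leq\Psi .
\end{equation}
Let $X$ be the orthogonal projection of $\hat\Phi-\Psi$ onto $\Mc$. Expanding $X$ in an orthonormal basis of $\Mc$ and using $\int\psi^2\leq2$, we get $\|X\|_\infty=O(\varepsilon)$ uniformly in $L$. Hence, for small $\varepsilon$, the spectrum $\Phi=\Psi+X$ belongs to $\Sc_m^+$ and has the same moments as $\hat\Phi$. Since $\psi\geq1$, we have $d(\Psi,\Phi)\leq C\varepsilon$, with $C$ independent of $L$ and $\varepsilon$.

Because $\Psi^{-1}-\hat\Phi^{-1}\in\Mc$, every $\Phi'\in\Sc_m^+$ with these moments satisfies $d_{\rm IS}(\Phi'\|\Psi)=d_{\rm IS}(\Phi'\|\hat\Phi)+d_{\rm IS}(\hat\Phi\|\Psi)$. Thus $\hat\Phi$ is the Itakura-Saito estimate of $\Phi$. It commutes with $\Psi$, so (\ref{IS_bounds}) gives
\begin{equation*}
d(\hat\Phi,\Psi)^2\geq|\Ac|\,\frac{(\varepsilon\alpha_1L^2)^2}{(1+\sqrt2)^2L}\geq\frac{\varepsilon^2\alpha_1^2L}{6}.
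\end{equation*}
With $r=C\varepsilon$ we obtain $d(\hat\Phi,\Phi)\geq(\alpha_1C^{-1}\sqrt{L/6}-1)\,r$. It suffices to take $L$ large.
\end{IEEEproof}

\section{A worked example}\label{sec_ex}
The gap between $\Ec_{\rm T}$ and $\Ec_1$ is already visible for moving-average processes. Consider the covariance extension problem with $m=2$ and $l\geq2$. For $|\beta|<1$ let
\begin{equation*}
\Phi_\beta(z)=\begin{bmatrix}1&\beta z^{-l}\\ \beta z^{l}&1\end{bmatrix}.
\end{equation*}
All these spectra have $\Gamma(\Phi_\beta)=I$. Fix $\beta,\tau\in(0,1)$. The true spectrum is $\Phi_{-\beta}$, and the prior is $\Psi=T\Phi_\beta T$ with $T=\mathrm{diag}(1,\tau)$. Thus the prior underestimates the power of the second channel, and its cross spectrum has the wrong sign.

Constant real symmetric matrices belong to $\Mc$. By Lemma \ref{lem}, the transportation estimate is $\Phi_\beta$, so the wrong cross spectrum is amplified by $1/\tau$. To compute $\Ec_1$ with a constant $c$, take $Q=\mathrm{diag}(0,t-1)$ in (\ref{form_new}). The moment constraint becomes
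\begin{equation*}
\tau^2+c\,\frac{(1-t)^2}{2t-1}=t^2,
\end{equation*}
which has a solution $t\in(1/2,1)$ by continuity. By Theorem \ref{th_exist}, the estimate is $\Phi_{\hat\beta}$ with $0<\hat\beta=\tau\beta/t<2\tau\beta$.

For a $2\times2$ matrix $X\geq0$ we have $(\tr X^{1/2})^2=\tr X+2\sqrt{\det X}$. Therefore
\begin{align*}
d(\Psi,\Phi_{-\beta})^2&=3+\tau^2-2\sqrt{(1+\tau)^2-4\tau\beta^2},\\
d(\Phi_\beta,\Phi_{-\beta})^2&=4-4\sqrt{1-\beta^2},\\
d(\Phi_{\hat\beta},\Phi_{-\beta})^2&=4-2\Big[2-2\beta\hat\beta+2\sqrt{(1-\beta^2)(1-\hat\beta^2)}\Big]^{\frac12}.
\end{align*}
For $\beta=0.99$ and $\tau=0.05$, the squared error is about $1.10$ for the prior, about $3.44$ for $\Ec_{\rm T}$, and less than $1.12$ for $\Ec_1$. As $\beta\to1$ and $\tau\to0$, the three errors tend to $1$, $4$ and $4-2\sqrt2$, respectively.

\section{Conclusions}\label{sec_concl}
We have determined how much exact moment matching can amplify the squared transportation error of a prior, for bounded and coercive spectra. The optimal factor is $2$ when the sensors are known, and $1+\kappa$ when the weight is known only within a factor $\kappa$. It is attained by limiting the gain applied to the prior and adding independent noise. In the multivariate case this halves the factor of the transportation estimator, while the Itakura-Saito estimator has no finite factor. These are worst-case statements, and they do not rank the estimators on typical data. Since the noise term in (\ref{form_new}) can increase the McMillan degree, it would be interesting to find the smallest degree compatible with the optimal factor for $m\geq2$.

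\end{document}
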